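Claude

*Autonomous unpublished manuscript*

UDC 517.98

*MATHEMATICS*

# ON THE GROWTH AND THE MODULI OF UNIFORMLY CONVEX FUNCTIONALS

## Abstract

Levitin and Polyak observed that a uniformly convex functional grows at least quadratically. A Banach space in which this rate is attained is known to have an equivalent norm with modulus of convexity of order $\tau^2$. For functionals bounded on bounded sets, we describe all possible least rates of growth and find exactly which moduli each rate guarantees. At every rate except the quadratic one there is a loss. In particular, for each $p>2$ we construct a space that carries a uniformly convex functional $0\le f(x)\le\|x\|^p$, although the modulus of convexity $\mu$ of every equivalent norm satisfies $\int_0^1\mu(\tau)\tau^{-p-1}d\tau<\infty$.

---

**1°.** Let $E\ne\{0\}$ be a real Banach space with open unit ball $B$. For a convex functional $f$ on a convex subset of $E$ put

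$$\Delta f(x,y)=\tfrac12f(x)+\tfrac12f(y)-f\Big(\frac{x+y}2\Big),\qquad \delta_f(\tau)=\inf_{\|x-y\|\ge\tau}\Delta f(x,y).$$

Functionals on $E$ are always assumed convex and bounded on bounded sets. Such a functional is **uniformly convex** if $\delta_f(\tau)>0$ for all $\tau>0$. The **modulus of convexity** of a norm $N$ is

$$\mu_N(\tau)=\inf\Big\{1-N\Big(\frac{x+y}2\Big):\ N(x),N(y)\le1,\ N(x-y)\ge\tau\Big\}.$$

The letters $c,C$ denote positive constants, which may change from line to line.

Two features of a uniformly convex functional enter the results of Levitin and Polyak ($^1$). Its growth, which is at least quadratic, keeps minimizing sequences bounded, and its modulus makes them converge. Borwein, Guirao, Hájek and Vanderwerff ($^2$) connected the two: if some uniformly convex functional is majorized by $\|x\|^2$, then $\mu_N(\tau)\ge c\tau^2$ for an equivalent norm. For the majorant $\|x\|^p$, $p>2$, they obtained an exponent larger than $p$. The methods of ($^{3,4}$) give every exponent larger than $p$. We determine the exact answer, for an arbitrary rate of growth.

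A continuous nondecreasing function $g$ on $[1,\infty)$ will be called **admissible** if $g(1)=1$ and

$$g(RS)\le Kg(R)g(S)\qquad(R,S\ge1)$$

for some $K\ge1$. A function $\delta(\tau)\ge0$ will be called **$g$-summable** if there is a finite nonincreasing function $h\ge0$ on $[1,\infty)$ such that

$$\delta(\tau)\le\tau^2h(1/\tau)\ \text{ for small }\tau,\qquad\int_1^\infty h\,dg<\infty. \tag{1}$$

**Theorem 1.** *If $E$ carries a uniformly convex functional, then there is an admissible $g$ with the following properties:*

a) *every uniformly convex $f$ satisfies $\sup_{\|x\|\le R}f(x)\ge cR^2g(R)$ for large $R$, with $c$ depending on $f$;*

b) *some uniformly convex $f$ satisfies $0\le f(x)\le R^2g(R)$ whenever $\|x\|\le R$, $R\ge1$;*

c) *for every $g$-summable $\delta$ there is an equivalent norm with $\mu_N\ge c\delta$ near zero.*

Properties a) and b) determine $g$ up to two-sided bounds. We call it the **index** of $E$. A Hilbert space has index $g\equiv1$. The main result is that every unbounded admissible function also occurs as an index, in a space where c) cannot be improved.

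**Theorem 2.** *For every unbounded admissible $g$ there is a separable reflexive space of index $g$ in which $\delta_f$ is $g$-summable for every bounded convex $f$ on $B$, and $\mu_N$ is $g$-summable for every equivalent norm $N$.*

**Corollary.** *In this space no equivalent norm satisfies $\mu_N(\tau)\ge c\tau^2/g(1/\tau)$ near zero. Moreover, for every equivalent norm $N$ there is another, $N'$, such that $\mu_N(a\tau)=o(\mu_{N'}(\tau))$ as $\tau\to0$ for all $a>0$.*

**Theorem 3.** *Let $p>2$, and let $\delta$ be positive and nondecreasing on $(0,\infty)$. Consider the spaces that carry a uniformly convex functional majorized by $C(1+\|x\|^p)$.*

a) *Each of them carries a functional with $0\le f(x)\le C\|x\|^p$ and $\delta_f\ge\delta$ if and only if $\int_0^\infty\delta(\tau)\tau^{-p-1}d\tau<\infty$.*

b) *Each of them has an equivalent norm with $\mu_N\ge c\delta$ near zero if and only if $\int_0^1\delta(\tau)\tau^{-p-1}d\tau<\infty$.*

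*A single space $E_p$ gives the necessity for all $\delta$.*

Thus growth of order $\|x\|^p$, $p>2$, guarantees the modulus $\tau^p/|\log\tau|^\beta$ precisely when $\beta>1$.

**Remark 1.** Theorem 1 is largely a version for functionals of the results of Lancien ($^4$) and Raja ($^5$) on slicing the unit ball; see also ($^6$). We prove it in the form that matches Theorem 2. Raja described the least upper bound of the moduli of all equivalent norms by a submultiplicative function. García-Lirola and Raja ($^7$) proved that this bound is attained when it has order $\tau^2$. By the Corollary, no unbounded index ensures that a best modulus exists.

**Remark 2.** The closest earlier examples known to us concern other invariants. Tzafriri ($^8$) showed that for $p>2$ the cotype inequality for vectors of equal norm does not imply cotype $p$. Causey ($^9$) obtained analogous distinctions for asymptotic moduli. The use of bounded trees to restrict convexity is classical ($^3$). Our norm is built from segments of a tree, in the spirit of ($^{10}$), and from spaces of bounded variation, in the spirit of ($^{11}$).

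**2°.** We first prove Theorem 1. Write $m=(x+y)/2$ and $\operatorname{osc}\varphi=\sup_B\varphi-\inf_B\varphi$. For $R\ge1$ let $g_0(R)$ be the infimum of $\operatorname{osc}\varphi$ over the bounded convex functionals on $B$ such that

$$\Delta\varphi(x,y)\ge\|x-y\|^2\quad\text{for }\|x-y\|\ge1/R. \tag{2}$$

The function $g_0$ is nondecreasing, and $g_0\ge1$.

**2.1.** We need two standard inequalities. First, for convex $f$,

$$\Delta f(x,y)\ge\frac{\delta_f(\tau)}{4\tau^2}\|x-y\|^2\quad\text{for }\|x-y\|\ge\tau. \tag{3}$$

To see this, put $k=\lfloor\|x-y\|/\tau\rfloor$ and divide $[x,y]$ into $2k$ equal parts by points $x_{-k},\dots,x_k$. Then

$$\Delta f(x,y)=\sum_{|s|<k}(k-|s|)\Delta f(x_{s-1},x_{s+1})\ge k^2\delta_f(\tau).$$

Second, if $N$ is a norm, $N(x)=1\ge N(y)=t$ and $N(x-y)=d$, then

$$\Delta N^2(x,y)\ge\min\{d^2/64,\ \mu_N(d/2)/4\}. \tag{4}$$

Indeed, $\Delta N^2=(1-t)^2/4+\big[(1+t)^2/4-N(m)^2\big]$, and both terms are nonnegative. If $1-t\ge d/4$, the first term suffices. Otherwise $t>1/2$ and $N(x-y/t)\ge d/2$. Writing $m=\frac{1-t}2x+t\frac{x+y/t}2$, we get $N(m)\le\frac{1+t}2-t\mu_N(d/2)$, and the second term suffices.

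If $f$ is uniformly convex, then by (3) the functional $4f(Rx)/(R^2\delta_f(1))$ satisfies (2). Since $f(x)\ge2f(0)-f(-x)$, it follows that

$$R^2g_0(R)\le\frac8{\delta_f(1)}\Big(\sup_{\|x\|\le R}f(x)-f(0)\Big).$$

So $g_0$ is finite, and a) holds with $g_0$ in place of $g$. In the rest of 2° we use only the finiteness of $g_0$.

**2.2.** We next replace the functionals in (2) by homogeneous ones.

**Lemma 1.** *For each $R\ge1$ there is a functional $P$, the square of an equivalent norm, such that*

$$g_0(12R)\|x\|^2\le P(x)\le2^{12}g_0(12R)\|x\|^2,$$

$$\Delta P(x,y)\ge\|x-y\|^2\quad\text{for }\|x-y\|\ge\|x+y\|/R.$$

**Proof.** Put $A=2g_0(12R)$. Take a functional of oscillation at most $A$ that satisfies (2) for $12R$. Pass to its even part, subtract the value at zero, and divide by $A$. The result $\varphi$ satisfies $0\le\varphi(x)\le\|x\|$. Put $\psi=\varphi+3\|\cdot\|$, and let $N$ be the norm with unit ball $\{\psi\le1\}$. Then $3\|x\|\le N(x)\le4\|x\|$.

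Suppose $N(x),N(y)\le1$ and $\|x-y\|\ge1/(12R)$. Put $a=\|x-y\|^2/A\le1$. We have $\psi(m)\le1-a$ and $\psi(2m)\le3$, so $\psi((1+a/3)m)\le1$ and $N(m)\le1-a/4$. Therefore $\mu_N(\tau)\ge\tau^2/(64A)$ for $\tau\ge1/(3R)$. By (4) and homogeneity,

$$\Delta N^2(x,y)\ge\frac{N(x-y)^2}{1024A}\quad\text{for }N(x-y)\ge\frac2{3R}\max\{N(x),N(y)\}.$$

If $\|x+y\|\le R\|x-y\|$, then $\|x\|,\|y\|\le R\|x-y\|$, and the last condition holds. Take $P=128AN^2$. ∎

Let us deduce that $g_0$ is submultiplicative up to a constant. Take $\varphi$ satisfying (2) with $\operatorname{osc}\varphi\le2g_0(R)$. Take $P$ from Lemma 1 for the parameter $S$, and put $\lambda=2^{12}g_0(12S)$. For $z\in B$ let $A_z$ be an affine minorant of $\varphi$ with $A_z(z)=\varphi(z)$. Define the convex functional

$$\Phi(x)=\sup_{z\in B}\,[\lambda A_z(x)+P(x-z)],\qquad x\in B.$$

If $\|x-z\|\ge1/R$, then $\varphi(x)-A_z(x)\ge2\Delta\varphi(x,z)\ge2\|x-z\|^2$, so the bracket is smaller than it is for $z=x$. The supremum may therefore be restricted to $\|x-z\|<1/R$. In particular, $\lambda\varphi\le\Phi\le\lambda\varphi+\lambda$.

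For $\|x-y\|\ge2/(RS)$ and $\|m-z\|<1/R$, Lemma 1 gives

$$\tfrac12\Phi(x)+\tfrac12\Phi(y)\ge\lambda A_z(m)+P(m-z)+\|x-y\|^2.$$

Taking the supremum over these $z$, we obtain $\Delta\Phi(x,y)\ge\|x-y\|^2$. Hence

$$g_0(RS/2)\le3\cdot2^{12}g_0(R)g_0(12S)\qquad(R,S\ge1,\ RS\ge2).$$

The choice $R=48$ shows that $g_0(2S)\le Cg_0(S)$, and then $g_0(RS)\le Cg_0(R)g_0(S)$ follows. Interpolating linearly between the values $g_0(2^k)/g_0(1)$ gives an admissible function $g\asymp g_0$.

**2.3.** Let $g\asymp g_0$ be admissible. If $g$ is bounded, take a pointwise cluster point, as $R\to\infty$, of the functionals in Lemma 1. It is the square of an equivalent norm and satisfies $\Delta P\ge\|x-y\|^2$ everywhere. This gives b) and c).

For an unbounded admissible $g$ we use the following scales, both here and in 3°. Put $\Lambda=4Kg(2)$, and let $R_i$ be the least solution of $g(R_i)=\Lambda^i$, $i\ge0$. Then $R_0=1$, and

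$$\Lambda^L>Kg(R)\quad\Longrightarrow\quad R_{i+L}>RR_i\ \text{ for all }i, \tag{5}$$

because $g(R_{i+L})>Kg(R)g(R_i)\ge g(RR_i)$. In particular, $R_{i+1}>2R_i$. The integral in (1) is finite if and only if

$$\sum_i\Lambda^ih(R_i)<\infty. \tag{6}$$

Since $h(R_{i+s}/2^s)\le h(R_i)$, summability is preserved when $\delta(\tau)$ is replaced by $\delta(a\tau)$, $a>0$.

Apply Lemma 1 with $R=4R_{i+1}$. After multiplication by a fixed constant we obtain squares of norms $P_i$ such that

$$\Lambda^i\|x\|^2\le P_i(x)\le C\Lambda^i\|x\|^2,\qquad \Delta P_i\ge\|x-y\|^2\ \text{ for }\|x-y\|\ge\frac{\|x+y\|}{4R_{i+1}}.$$

To prove b), put

$$F=(P_0-\tfrac12)_++\sum_{i\ge1}(P_i-\Lambda^iR_i^2)_+ .$$

The $i$th term vanishes for $\|x\|\le cR_i$, so $F(x)\le CR^2g(R)$ for $\|x\|\le R$, $R\ge1$. Moreover, $\Delta F(x,y)\ge1/2$ for $\|x-y\|\ge1$. If $\|m\|<R_1$, this comes from the first term, which lies between $P_0-\frac12$ and $P_0$. If $R_i\le\|m\|<R_{i+1}$ with $i\ge1$, it comes from the $i$th term, since $P_i(m)\ge\Lambda^iR_i^2$.

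Hence $f(x)=\sum_{k\ge1}2^{-k}F(kx)$ is uniformly convex. For $\|x\|\le R$ it is at most $CR^2g(R)\sum_k2^{-k}k^2g(k)$. The series converges because an admissible function has at most polynomial growth. A multiple of $f$ satisfies b).

To prove c), put $N(x)^2=\|x\|^2+c\sum_ih(R_i)P_i(x)$. By (6) we can choose $c$ so that $\|x\|\le N(x)\le2\|x\|$. Let $R_i\le1/\tau<R_{i+1}$, $N(x),N(y)\le1$ and $N(x-y)\ge\tau$. The estimate for $\Delta P_i$ applies and gives

$$2(1-N(m))\ge\Delta N^2(x,y)\ge c\,h(R_i)\tau^2/4\ge c\,\tau^2h(1/\tau)/4.$$

Theorem 1 is proved.

**3°.** We now construct the space of Theorem 2. Its unit ball will contain trees with as many steps of each size $1/R_i$ as the index allows. The different sizes alternate like the marks on a ruler.

Given $g$, define $\Lambda$ and $R_i$ as in 2.3. Let $n_i$ be the power of two with

$$\Lambda^iR_i^2\le n_i<2\Lambda^iR_i^2. \tag{7}$$

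Then $n_0=1$ and $n_{i+1}\ge2n_i$.

**3.1.** Fix $J\ge1$, and put $n=n_J$, $l_i=n/n_i$. Let $V$ be the set of binary words $w$ of length $1\le|w|<n$. The words of a given length form a **generation**. We write $w\succeq v$ if $w$ begins with $v$. The **rank** $r(w)$ is the least $i$ such that $l_i$ divides $|w|$. Thus $1\le r(w)\le J$.

For $0\le j<J$ the words of rank greater than $j$ split into **blocks of level $j$**,

$$T=\{w\succeq v:\ |v|<|w|<|v|+l_j\},\qquad |v|\in\{0,l_j,\dots,n-l_j\}.$$

We call $v$ the root of $T$. The only block of level 0 is $V$. A function $z$ on $T$ has a unique representation

$$z(w)=\sum_{u\in T,\ u\succeq w}\alpha(u),$$

and we put $|z|_T=\sum_{u\in T}|\alpha(u)|$. Note that the sum of $|z(w)|$ over any one generation of $T$ is at most $|z|_T$.

Let $Z_j$ be the space of functions on $V$ supported on the words of rank greater than $j$, and let $Z_*$ be the space of all functions on $V$. Give them the norms

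$$\|z\|_j^2=\sum_{T\text{ of level }j}|z|_T^2,\qquad\|z\|_*^2=\sum_{w\in V}\frac{z(w)^2}{R_{r(w)}^2}.$$

For $y=(z,z_0,\dots,z_{J-1})\in Y_J=Z_*\times Z_0\times\dots\times Z_{J-1}$ put

$$\|y\|^2=\|z\|_*^2+\sum_jR_j^{-2}\|z_j\|_j^2,\qquad qy=z+\sum_jz_j.$$

Let $E_J$ be the space of functions on $V$ with the quotient norm $\|x\|=\min\{\|y\|:qy=x\}$.

Finally, let $E$ and $Y$ be the $\ell_2$-sums over $J$ of the spaces $E_J$ and $Y_J$. The space $E$ is separable and reflexive, and $q:Y\to E$ is again a quotient map.

**3.2.** We first bound the convexity of functionals on $E$ from above. If $r(w)=i$, then $z_j(w)=0$ for $j\ge i$, and $|z_j(w)|\le\|z_j\|_j$ for $j<i$. The Cauchy–Schwarz inequality therefore gives

$$|x(w)|\le\Big(\sum_{j\le i}R_j^2\Big)^{1/2}\|x\|\le2R_i\|x\|\qquad(x\in E_J). \tag{8}$$

For a word $\omega$ of length $n-1$, let $x_\omega$ equal $1/2$ on the nonempty initial parts of $\omega$, including $\omega$ itself, and zero elsewhere. Then $\|x_\omega\|\le\|x_\omega\|_0=1/2$. For a shorter word $v$, possibly empty, let $x_v$ be the mean of $x_\omega$ over $\omega\succeq v$.

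We have $x_v=(x_{v0}+x_{v1})/2$, and $x_{v0}-x_{v1}$ takes the value $1/2$ at $v0$. By (8),

$$\|x_{v0}-x_{v1}\|\ge\frac1{4R_{r(v0)}}.$$

Let $\varphi$ be bounded and convex on $B$. In passing to a generation of rank $i$ from the preceding one, the mean of $\varphi(x_v)$ increases by at least $\delta_\varphi(1/(4R_i))$. There are $n_i-n_{i-1}\ge n_i/2$ generations of rank $i$. Since $J$ is arbitrary,

$$\sum_{i\ge1}n_i\,\delta_\varphi\Big(\frac1{4R_i}\Big)\le2\operatorname{osc}\varphi. \tag{9}$$

Keeping one term of (9) and using (7), we get $g_0(4R_i)\ge\Lambda^i/32$. Hence $g_0\ge cg$.

**3.3.** The opposite estimate rests on the next lemma. It says that cutting the blocks into shorter ones increases the norm only by a Euclidean term.

**Lemma 2.** *Let $j<i<J$ and $z\in Z_j$. Write $z=z'+z''$, where $z'$ is the restriction of $z$ to the words of rank greater than $i$. Then*

$$\|z'\|_i\le\|z\|_j+\|z''\|_{\ell_2}.$$

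**Proof.** Each block of level $i$ lies in one block of level $j$. By Minkowski's inequality we may therefore assume that $z$ is supported on a single block $T$ of level $j$. Let $v_0$ be its root and $\alpha$ the coefficients of $z$. Put

$$\nu(w)=\sum_{u\in T,\ u\succeq w}|\alpha(u)|.$$

Then $|z(w)|\le\nu(w)$ on $T$, and $\nu(v_0)=|z|_T$.

Let $T'\subset T$ be a block of level $i$ with root $v$. Let $W$ be the set of words $w\in T$ with $w\succeq v$ and $|w|=|v|+l_i$. Choose $w^*\in W$ with the largest value of $\nu$. If $W$ is empty, read $\nu(w^*)$ and $z(w^*)$ as zero.

The coefficients of the restriction of $z$ to $T'$ are $\alpha(u)$, except in the last generation of $T'$, where they are $\alpha(u)+z(u0)+z(u1)$. Consequently,

$$|z|_{T'}\le\sum_{u\in T'}|\alpha(u)|+\sum_{w\in W}|z(w)|\le\big(\nu(v)-\nu(w^*)\big)+|z(w^*)|. \tag{10}$$

Since $\sum_W\nu(w)^2\le\nu(w^*)\nu(v)$, we have

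$$\big(\nu(v)-\nu(w^*)\big)^2\le\nu(v)\big(\nu(v)-\nu(w^*)\big)\le\nu(v)^2-\sum_{w\in W}\nu(w)^2.$$

The sets $W$ are disjoint. Together they consist of the roots, other than $v_0$, of all the blocks $T'$. The sum of the right-hand sides over $T'$ therefore telescopes to $\nu(v_0)^2$.

The words $w^*$ are distinct and have rank at most $i$, so $\sum_{T'}z(w^*)^2\le\|z''\|_{\ell_2}^2$. It remains to apply Minkowski's inequality to (10). ∎

**Lemma 3.** *For every $R\ge1$ there is a nonnegative quadratic form $H$ on $Y$ such that*

$$H(y)\le18K\Lambda\,g(R)\|y\|^2,\qquad\|qy\|\le\frac{\|y\|}R+\sqrt{2H(y)}. \tag{11}$$

**Proof.** Both inequalities pass to $\ell_2$-sums, so it is enough to consider $Y_J$. Let $L\ge1$ be the least integer with $\Lambda^L>Kg(R)$. Split $z_j=z_j'+z_j''$, where $z_j'$ is the restriction to ranks greater than $j+L$. Thus $z_j'=0$ if $j+L\ge J$. Put $a_j=\|z_j\|_j/R_j$ and

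$$H(y)=\Big\|z+\sum_jz_j''\Big\|_*^2+\sum_j\|z_j''\|_*^2.$$

For $j+L<J$, Lemma 2 and (5) give

$$R_{j+L}^{-1}\|z_j'\|_{j+L}\le a_j/R+\|z_j''\|_*.$$

Now represent $qy$ by the component $z+\sum z_j''$ in $Z_*$ and the components $z_j'$ in $Z_{j+L}$. This yields the second inequality in (11).

For $1\le s\le L$ let $z_{j,s}$ be the restriction of $z_j$ to rank $j+s$. A block of level $j$ contains at most $n_{j+s}/n_j$ generations of this rank. Hence, by (7),

$$\|z_{j,s}\|_*^2\le\frac{n_{j+s}}{n_jR_{j+s}^2}\|z_j\|_j^2\le2\Lambda^sa_j^2.$$

The functions $z_{j,s}$ have disjoint supports when either index is fixed. As $\Lambda\ge4$, we obtain

$$\Big\|\sum_jz_j''\Big\|_*\le\sum_{s=1}^L\sqrt{2\Lambda^s}\,\|y\|\le2\sqrt{2\Lambda^L}\,\|y\|,\qquad\sum_j\|z_j''\|_*^2\le\tfrac83\Lambda^L\|y\|^2.$$

Thus $H(y)\le18\Lambda^L\|y\|^2$, and $\Lambda^L\le K\Lambda g(R)$ by the choice of $L$. ∎

Let $R\ge4$, and define on $B$ the convex functional

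$$\varphi(x)=32\inf\{H(y):\ qy=x,\ \|y\|\le1\}.$$

By (11), $0\le\varphi\le Cg(R)$. Suppose $\|x-x'\|\ge4/R$, and let $y,y'$ be preimages of $x,x'$ of norm at most 1. Applying (11) to $y-y'$ gives $H(y-y')\ge\|x-x'\|^2/8$. Since $\Delta H(y,y')=H(y-y')/4$, it follows that $\Delta\varphi(x,x')\ge\|x-x'\|^2$.

Therefore $g_0(R/4)\le Cg(R)$, and together with 3.2 this gives $g_0\asymp g$. By 2°, the space $E$ carries a uniformly convex functional and has index $g$.

**3.4.** It remains to prove summability. Let $\varphi$ be bounded and convex on $B$, and put

$$h(R)=\sup_{\tau\le1/(4R)}\delta_\varphi(\tau)/\tau^2.$$

By (3), $h(R)\le64R^2\delta_\varphi(1/(4R))$. Now (7) and (9) imply (6). Thus $\delta_\varphi(\tau/4)$ is $g$-summable, and so is $\delta_\varphi$. Since $g$ is unbounded, we also have $\delta_\varphi(\tau)=o(\tau^2)$.

Let $N$ be an equivalent norm, scaled so that $b\|x\|\le N(x)\le\|x\|$ with $b>0$. Choose $e$ with $N(e)=2$ and take $\varphi(x)=N(e+x)^2$. On $B$ we have $1\le N(e+x)\le3$, so (4) gives

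$$\delta_\varphi(\tau)\ge\min\{b^2\tau^2/64,\ \mu_N(b\tau/6)/4\}.$$

Because $\delta_\varphi(\tau)=o(\tau^2)$, this means that $\mu_N(b\tau/6)\le4\delta_\varphi(\tau)$ for small $\tau$. Hence $\mu_N$ is $g$-summable. Theorem 2 is proved.

**4°.** We turn to the consequences.

**Proof of the Corollary.** The first assertion follows from $\int_1^\infty dg/g=\infty$.

For the second, take $h$ as in (1) for $\mu_N$, and put $h_k(R)=h(\max\{1,R/k\})$, $k\ge1$. By 2.3 each $h_k$ is integrable with respect to $dg$. Choose $0<\varepsilon_k\le2^{-k}$ so that $\int\min\{k^3h_k,\varepsilon_k\}\,dg\le2^{-k}$, and put

$$\tilde h=\sum_k\min\{k^3h_k,\varepsilon_k\}.$$

Theorem 1 provides a norm with $\mu_{N'}(\tau)\ge c\tau^2\tilde h(1/\tau)$ near zero. Each $h_k$ tends to zero at infinity. Hence, for every fixed $k\ge a$ and all small $\tau$,

$$\mu_N(a\tau)\le k^2\tau^2h_k(1/\tau)\le\tau^2\tilde h(1/\tau)/k.$$

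As $k$ is arbitrary, the assertion follows. ∎

**Proof of Theorem 3.** Let $E_p$ be the space of Theorem 2 for $g(R)=R^{p-2}$. It belongs to the class in question by Theorem 1 b).

a) Suppose the integral converges, and let $f_0\le C(1+\|x\|^p)$ be uniformly convex. We may assume that $f_0$ is even, $f_0(0)=0$ and $\delta_{f_0}(1)\ge2$. Then $F=(f_0-1)_+$ vanishes near zero, $F(x)\le C\|x\|^p$ and $\delta_F(1)\ge1$. The required functional is

$$f(x)=\sum_{k\in\mathbb Z}\delta(2^{k+1})F(2^{-k}x).$$

Conversely, let $0\le f\le C\|x\|^p$ on $E_p$. Here $R_i=R_1^i$ and $n_i\ge R_i^p$. Apply (9) to $f(4R_1^kx)$, divide by $R_1^{kp}$, and let $k\to\infty$. We obtain $\sum_{j\in\mathbb Z}R_1^{-jp}\delta_f(R_1^j)<\infty$. The integral therefore converges for every $\delta\le\delta_f$.

b) The integral converges if and only if $\delta$ is $R^{p-2}$-summable. In one direction this is the substitution $\tau=1/R$ in (1). In the other, take

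$$h(R)=\sum_{k\ge0,\ 2^{k+1}\ge R}4^{k+1}\delta(2^{-k}).$$

Necessity now follows from Theorem 2.

For sufficiency, every space of the class has index $g\le CR^{p-2}$, by Theorem 1 a). Summability passes to the smaller index, because

$$\int_1^\infty h\,dg=\int_0^{h(1)}\big(g(\rho(s))-1\big)\,ds,\qquad\rho(s)=\sup\{R:h(R)>s\}.$$

It remains to apply Theorem 1 c). ∎

**Remark 3.** These results limit the estimates for minimizing sequences that uniform convexity can supply in the setting of ($^1$). If $x^*$ minimizes $f$ on a convex set $Q$, then

$$2\delta_f(\|x-x^*\|)\le f(x)-f(x^*)\qquad(x\in Q).$$

The same modulus serves for every linear perturbation $f-\ell$, $\ell\in E^*$. Conversely, suppose that $\delta$ is nondecreasing and that

$$\delta(\|x-x^*\|)\le(f-\ell)(x)-(f-\ell)(x^*)\qquad(x\in E)$$

whenever $\ell\in E^*$ and $x^*$ minimizes $f-\ell$ on $E$. Taking for $\ell$ a subgradient of $f$ at the midpoint of a segment gives $\delta_f(\tau)\ge\delta(\tau/2)$. On $E_p$, therefore, no convex functional bounded on bounded sets has this property with $\delta(\tau)=c\tau^p/|\log\tau|$ near zero, however fast it grows.

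## CITED LITERATURE

[1] E. S. Levitin, B. T. Polyak, On the convergence of minimizing sequences in constrained extremum problems, *Dokl. Akad. Nauk SSSR*, **168** (1966).

[2] J. Borwein, A. J. Guirao, P. Hájek, J. Vanderwerff, Uniformly convex functions on Banach spaces, *Proc. Amer. Math. Soc.*, **137** (2009).

[3] G. Pisier, Martingales with values in uniformly convex spaces, *Israel J. Math.*, **20** (1975).

[4] G. Lancien, On uniformly convex and uniformly Kadec–Klee renormings, *Serdica Math. J.*, **21** (1995).

[5] M. Raja, Finite slicing in superreflexive Banach spaces, *J. Funct. Anal.*, **268** (2015).

[6] G. Grelier, M. Raja, On uniformly convex functions, *J. Math. Anal. Appl.*, **505** (2022).

[7] L. C. García-Lirola, M. Raja, Uniformly convex renormings and generalized cotypes, *Adv. Math.*, **383** (2021).

[8] L. Tzafriri, On the type and cotype of Banach spaces, *Israel J. Math.*, **32** (1979).

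[9] R. M. Causey, Power type asymptotically uniformly smooth and asymptotically uniformly flat Banach spaces, *Positivity*, **22** (2018).

[10] R. C. James, A separable somewhat reflexive Banach space with nonseparable dual, *Bull. Amer. Math. Soc.*, **80** (1974).

[11] G. Pisier, Q. Xu, Random series in the real interpolation spaces between the spaces $v_p$, *Lecture Notes in Math.*, **1267** (1987).
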